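# Spectral Norm, Depth and Random Labels: The Exact Trade-off in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large the product of spectral norms must be, relative to the margin, for a network to fit all but a fixed fraction of random labels. We find the exact exponent at every depth $d\ge3$ for ReLU, leaky ReLU and MaxMin networks with unrestricted width and biases, when the inputs have a bounded density on the unit ball of a fixed dimension $n$. The exponent is determined by the norm of the activation on fractional Sobolev spaces, which we compute. We also show that the worst-case capacity bound $R^n$, where $R$ is norm over margin, has the right exponent for MaxMin networks exactly from depth $(1/\pi-o(1))\ln R$ on. For ReLU networks no constant multiple of $\ln R$ suffices.

## 1 Introduction

Over-parametrized networks can fit arbitrary labels, so their generalization is often studied through a complexity measure of the learned weights. Neyshabur, Bhojanapalli, McAllester and Srebro [1] test such a measure by asking what capacity it guarantees, and how it grows with the sample size when the labels are random.

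One of their measures is $R=\prod_i\|W_i\|_2/\gamma$, the product of spectral norms divided by the margin. Their only width-free guarantee for it is the capacity bound $R^n$ in input dimension $n$. This bound holds for all Lipschitz functions, and they regard it as loose.

How far can the bound be improved? What is the least value of $R$ at which $m$ random labels can be fitted? How do the answers depend on the depth and the activation?

We study these questions for fixed $n$, with unrestricted width and biases.

- For inputs with a bounded density, fitting all but a fixed fraction of $m$ random labels at depth $d\ge3$ costs $R=m^{(1+H(\tau)+o(1))/n}$. Here $\tau=nd/\ln m$ and $H$ is an explicit function (Theorem 2).
- We prove a lower bound on the worst-case capacity at every depth $d\ge3$, whose exponent is exact for $n\le2$. In every fixed dimension we determine the depths at which the exponent of $R^n$ cannot be improved. For MaxMin networks there is a sharp threshold at depth $(\ln R)/\pi$ (Theorem 3).
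- Both results rest on the best constant for the activation on the Sobolev space $H^s(\mathbb R)$, $1<s<3/2$ (Theorem 1), and on networks that nearly attain this constant in layer after layer.

### Notation

Fix $n\ge1$ and $\lambda\in[-1,1)$, and let $\phi(z)=\max\{z,\lambda z\}$. A network of depth $d$ computes the scalar $f=z_d$, where
$$z_1(x)=W_1x+b_1,\qquad z_{k+1}(x)=W_{k+1}\phi(z_k(x))+b_{k+1}.$$
Inputs lie in the unit ball of $\mathbb R^n$. We write $\Pi(f)=\prod_i\|W_i\|_2$. If $\Pi(f)\le1$, homogeneity lets us assume that every $\|W_i\|_2\le1$.

The notation of [1] has no biases. Biases do not affect the Lipschitz bound, and our constructions use them.

The case $\lambda=0$ is ReLU and $\lambda=-1$ is the absolute value. The latter also covers MaxMin [8], which sorts pairs of units. Indeed, up to orthogonal maps MaxMin is $(z,z')\mapsto(z,|z'|)$, and a unit with a large bias acts linearly on bounded inputs.

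We write $u^\pm=\max\{\pm u,0\}$ and $\hat u(\xi)=\int u(t)e^{-i\xi t}dt$. Piecewise linear functions are continuous and have finitely many pieces. Constants $c,C>0$ may depend on $n$, $\lambda$ and other fixed parameters, but not on depth, width, sample size or scale.

## 2 Spectral Norm and Capacity Control

### 2.1 Norms and Margins

The bound $R^n$ follows from the theory of Lipschitz classifiers [2]. Later bounds avoid the exponent $n$ by also controlling the width or other matrix norms [3–6]. Vardi, Shamir and Srebro [7] show that spectral norms alone give no bound independent of both width and dimension. These results do not determine the width-free capacity in a given dimension.

### 2.2 Lipschitz Networks

ReLU networks with $\Pi(f)\le1$ cannot represent $|x|$ exactly [8, 9], but deep ones approximate it [11]. Goujon [10] proves that they are dense in the 1-Lipschitz maps, without control of the depth. The results of [12] limit, in terms of depth, how close such networks come to the best certified radius.

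Our question is how fast $\Pi(f)$ must grow as the target oscillates on finer scales. The familiar way to create oscillations is folding [13], which doubles the frequency in each layer.

### 2.3 Smoothness

For $0\le\alpha<1/2$ and $s=1+\alpha$, define
$$\|u\|_s^2=\frac1{2\pi}\int_{\mathbb R}|\xi|^{2\alpha}\,|\widehat{u'}(\xi)|^2\,d\xi .$$
For vector-valued $u$ we sum over the coordinates. Then $\|Wu+b\|_s\le\|W\|_2\|u\|_s$, so in a normalized network only the activations can increase this seminorm.

Bourdaud and Meyer [14] and Oswald [15] proved that $u\mapsto|u|$ is bounded on $H^s$ in this range. Musina and Nazarov [16] proved that, for $s>1$, it strictly increases the seminorm of a function that changes sign. We need the best constant. Let
$$G(\alpha)=\frac{(1-\lambda)\sec\pi\alpha+\sqrt{(1-\lambda)^2\sec^2\pi\alpha+4\lambda}}2 .$$
This equals $\sec\pi\alpha$ for ReLU and $\sec\pi\alpha+\tan\pi\alpha$ for the absolute value.

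**Theorem 1.** *Let $0<\alpha<1/2$ and $s=1+\alpha$. Every real $u\in H^s(\mathbb R)$ satisfies $\|\phi(u)\|_s\le G(\alpha)\|u\|_s$, and the constant is best possible.*

When $u$ changes sign once, $\phi$ multiplies $u'$ by a step function. The bound then reduces to the known norm of a singular integral operator with a power weight [17]. Theorem 1 says that additional sign changes gain nothing. It is proved in Appendix A.1.

## 3 Random Labels and Worst-Case Capacity

Let $g=\ln G$. Then $g(0)=0$, and for $0<\alpha<1/2$,
$$g'(\alpha)=\frac{\pi\sec\pi\alpha\,\tan\pi\alpha}{\sqrt{\tan^2\pi\alpha+(1+\lambda)^2/(1-\lambda)^2}} .$$
Thus $g$ is increasing and strictly convex. Define
$$H(\tau)=\sup_{0\le\alpha<1/2}\big(\alpha-\tau g(\alpha)\big).$$
This function is nonincreasing, starts at $H(0)=1/2$ and tends to zero. It vanishes exactly when $\tau g'(0^+)\ge1$. Note that $g'(0^+)=\pi$ for $\lambda=-1$, and $g'(0^+)=0$ otherwise.

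### Random Labels

Fix a distribution with bounded density on the unit ball. Draw $m$ independent points $x_i$, with independent uniform labels $y_i\in\{\pm1\}$. As in [1], a fixed fraction $\epsilon\in(0,1/2)$ of the points may violate the margin. Let $R_d$ be the infimum of $\Pi(f)$ over networks of depth $d$ with $y_if(x_i)\ge1$ for all but at most $\epsilon m$ indices.

**Theorem 2.** *In this setting, as $m\to\infty$,*
$$\sup_{d\ge3}\left|\frac{n\ln R_d}{\ln m}-1-H\!\left(\frac{nd}{\ln m}\right)\right|\longrightarrow0\quad\text{in probability.}$$

The two main cases have closed forms:
$$H_{\rm ReLU}(\tau)=\frac1\pi\arctan\frac1{\pi\tau}-\frac\tau2\ln\Big(1+\frac1{\pi^2\tau^2}\Big),$$
$$H_{\rm MaxMin}(\tau)=\begin{cases}\dfrac1\pi\arccos(\pi\tau)-\tau\operatorname{arcosh}\dfrac1{\pi\tau},&\tau<1/\pi,\\[4pt] 0,&\tau\ge1/\pi.\end{cases}$$

At $\tau=1/\pi$, MaxMin networks reach $m^{1/n+o(1)}$, the cost for unrestricted Lipschitz functions. In this sense a wide MaxMin layer can multiply the frequency by $e^\pi\approx23.1$ at a vanishing cost in norm, and by no larger factor. ReLU networks of the same depth need the exponent $(\frac54-\frac{\ln2}{2\pi})/n\approx1.14/n$.

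### Worst-Case Capacity

Let $\operatorname{cap}(d,R)$ be the fat-shattering dimension at margin one. This is the largest size of a set $X$ in the unit ball, with thresholds $r_x$, such that every $y\in\{\pm1\}^X$ has a network of depth $d$ with $\Pi(f)\le R$ and $y_x(f(x)-r_x)\ge1$ on $X$. Such a set is $2/R$-separated, which gives the bound $\operatorname{cap}(d,R)\le CR^n$ of [1] for $R\ge1$.

Define
$$D(\tau)=\inf_{0\le\alpha<1/2}\frac{1+\tau g(\alpha)}{1+\alpha},\qquad\text{so that}\qquad \tfrac23H(\tau)\le1-D(\tau)\le H(\tau).$$

**Theorem 3.** *Fix $n$ and $\lambda$, and put $\tau=d/\ln R$. As $R\to\infty$, uniformly in $d\ge3$,*
$$R^{\,nD(\tau)-o(1)}\le\operatorname{cap}(d,R)\le\begin{cases}R^{\,nD(\tau)+o(1)},&n\le2,\\ R^{\,n-2H(\tau)+o(1)},&n\ge3.\end{cases}$$
*In particular, for MaxMin networks, $\operatorname{cap}(d,R)=R^{n-o(1)}$ if and only if $\liminf d/\ln R\ge1/\pi$. For $\lambda>-1$, it holds if and only if $d/\ln R\to\infty$.*

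## 4 Bounding the Margin

Both theorems follow from two deterministic lemmas. The first says that a network of small norm is nearly affine on most small cubes. For a cube $Q$, let
$$A_Q(f)=\inf_{\ell\text{ affine}}\ \sup_{x\in Q}|f(x)-\ell(x)|.$$
By $\delta$-cubes we mean the half-open cubes of the grid $\delta\mathbb Z^n$ that meet the unit ball.

**Lemma 1.** *Fix $\beta\in(0,1/2)$. If $f$ has depth $d$ and $\Pi(f)\le R$, then for $0<\alpha\le\beta$ and $\delta\le\delta_0(n)$,*
$$\sum_{\delta\text{-cubes }Q}A_Q(f)^2\le CR^2d^2\,G(\alpha)^{2d}\,\delta^{\,2+2\alpha-n}.$$

The second is the matching construction.

**Lemma 2.** *Let $X$ be a $\delta$-separated subset of the unit ball, let $y\in\{\pm1\}^X$, and put $\kappa=\ln(1/\delta)$. For every $d\ge3$ there is a network of depth $d$ with $f(x)=y_x$ on $X$ and*
$$\ln\Pi(f)\le\kappa+\kappa H(d/\kappa)+o(\kappa).$$
*The error term is uniform in $X$, $y$ and $d$ as $\delta\to0$.*

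We will use two simple facts. The function $\kappa H(d/\kappa)=\sup_\alpha(\alpha\kappa-dg(\alpha))$ is $\frac12$-Lipschitz in $\kappa$. Also, since $g$ is increasing, restricting to $0<\alpha\le\beta$ changes $H$ and $D$ by at most $\frac12-\beta$.

**Proof of Theorem 2.** Put $\kappa=(\ln m)/n$. The expected fraction of sample points within distance $(m\ln m)^{-1/n}$ of another sample point is $O(1/\ln m)$. With probability tending to one, there are at most $\epsilon m$ such points. Lemma 2, applied to the others, gives the upper bound for all $d$.

For the lower bound take $\delta=(\ln^2m/m)^{1/n}$. There are $O(m/\ln^2m)$ $\delta$-cubes. By a Chernoff bound, with probability tending to one each contains $O(\ln^2m)$ sample points.

By Sauer's lemma, affine classifiers produce at most $(m+1)^{n+1}$ labelings in each cube. Classifiers that are affine on every cube therefore produce $e^{o(m)}$ labelings of the sample. Fix $\epsilon'\in(\epsilon,1/2)$. By Hoeffding's inequality and a union bound, with probability tending to one all of them make at least $\epsilon'm$ errors.

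Assume both events, and let $f$ fit the sample with $\Pi(f)=R$. On a cube with $A_Q(f)<1$, some affine classifier is correct on every fitted point. Hence at least $(\epsilon'-\epsilon)m$ points lie in cubes with $A_Q(f)\ge1$, and there are at least $c\delta^{-n}$ such cubes. Lemma 1 gives
$$R\ge c\,d^{-1}G(\alpha)^{-d}\delta^{-1-\alpha}.$$
For $d\le\kappa^2$, optimize over $\alpha\le\beta$, let $m\to\infty$, and then let $\beta\to1/2$. For $d>\kappa^2$ we have $H(d/\kappa)=o(1)$, and the Lipschitz estimate $1\le A_Q(f)\le R\sqrt n\,\delta$ suffices. ∎

**Proof of Theorem 3.** Fix a small $\eta>0$ and take a grid of spacing $\delta=R^{-(D(\tau)-\eta)}$ in the ball. For every $\alpha$,
$$(1+\alpha)\ln(1/\delta)-dg(\alpha)\le(1-\eta)\ln R .$$
By Lemma 2 the grid is shattered for large $R$, with zero thresholds. This proves the lower bound.

For the upper bounds we may assume $d\le\ln^2R$, since otherwise the bound $CR^n$ suffices. Let $X$ be shattered. We may also assume that $M=|X|/\ln R$ exceeds a large constant.

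Call a dyadic cube of side at most one *rich* if it contains at least $n+2$ points of $X$. Every point lies in a cube that is not rich and that either has side one or has a rich parent. Hence there are at least $c|X|$ rich cubes. By separation, each has side at least $c/R$. Some scale $\delta$ therefore has at least $cM$ rich cubes, and
$$c/R\le\delta\le CM^{-1/n}.$$

In each rich cube of this scale choose a nonzero affine dependence, $\sum a_x=0$ and $\sum a_xx=0$. Choose its sign so that $\sum a_xr_x\ge0$, and label the points in its support by $\operatorname{sign}a_x$. A network realizing these labels has $\sum a_xf(x)\ge\sum|a_x|$, so $A_Q(f)\ge1$ on all these cubes. Lemma 1 gives
$$M\le CR^2d^2G(\alpha)^{2d}\delta^{2+2\alpha-n}.$$

For $n\le2$, the upper bound on $\delta$ yields $M\le C(RdG(\alpha)^d)^{n/(1+\alpha)}$. For $n\ge3$, the lower bound on $\delta$ yields $M\le Cd^2R^{n-2\alpha}G(\alpha)^{2d}$. Optimize over $\alpha$ as before.

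Together the bounds show that $\operatorname{cap}(d,R)=R^{n-o(1)}$ exactly when $H(\tau)\to0$. This gives the last two statements. ∎

## 5 Conclusion

In fixed dimension, the cost of fitting random labels under spectral norms is governed by one explicit function, the Sobolev norm $G(\alpha)$ of the activation. The same function decides when the Lipschitz capacity bound has the right exponent.

For $n\ge3$ and depths below that point, Theorem 3 in general only brackets the worst-case exponent. We do not know whether irregular point sets are easier to shatter than grids. Our error terms also depend on $n$, so the results do not predict the measurements on image data reported in [1].

## A Proofs

### A.1 Proof of Theorem 1

Write
$$T(u)=\iint\frac{u^+(x)\,u^-(y)}{|x-y|^{1+2s}}\,dx\,dy .$$
Musina and Nazarov [16, Theorem 1] prove that, for $u\in H^s(\mathbb R)$ and $1<s<3/2$,
$$\langle u^+,u^-\rangle_s=\frac{\Gamma(2s+1)\sin\pi\alpha}{\pi}\,T(u).\tag{1}$$
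Here we have rewritten their constant using the duplication and reflection formulas.

**The angle between $u^+$ and $u^-$.** Let $u$ be piecewise linear with compact support. We claim that
$$T(u)\le\frac{\pi}{\Gamma(2s+1)}\,\|u^+\|_s\|u^-\|_s .\tag{2}$$

On each component $I=(l,r)$ of $\{u\ne0\}$ put
$$V(x)=\frac1{x-l}+\frac1{r-x},\qquad u_I=|u|\mathbf 1_I .$$
Applying (1) to $u_I-u_J$ shows that $\langle u_I,u_J\rangle_s\ge0$ for $I\ne J$. Summing the Hardy inequality (Lemma 4) over the components of one sign therefore gives
$$\int(u^\pm)^2V^{2s}\le\frac{\pi}{\Gamma(s+\frac12)^2}\|u^\pm\|_s^2 .\tag{3}$$

Let $h(x)=\operatorname{dist}(x,\{u=0\})^{s-1/2}$ and
$$b_s=\int_0^\infty\frac{t^{s-1/2}}{(1+t)^{1+2s}}\,dt=\frac{\Gamma(s+\frac12)^2}{\Gamma(2s+1)} .$$
Fix $x\in I=(l,r)$. We have $h(y)\le(y-r)^{s-1/2}$ for $y>r$, and similarly for $y<l$. Also $h(x)\ge V(x)^{1/2-s}$. Hence
$$\int_{y\notin I}\frac{h(y)\,dy}{|x-y|^{1+2s}}\le b_s\big((x-l)^{-s-1/2}+(r-x)^{-s-1/2}\big)\le b_sV(x)^{s+1/2}\le b_sh(x)V(x)^{2s}.$$

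On $\{u>0\}\times\{u<0\}$, apply Cauchy–Schwarz to the factors $u^+(x)\sqrt{h(y)/h(x)}$ and $u^-(y)\sqrt{h(x)/h(y)}$. This gives
$$T(u)\le b_s\Big(\int(u^+)^2V^{2s}\Big)^{1/2}\Big(\int(u^-)^2V^{2s}\Big)^{1/2},$$
and (3) proves (2).

**The inequality.** Put $p=\|u^+\|_s$, $q=\|u^-\|_s$ and $\sigma=\sin\pi\alpha$. By (1) and (2), $\langle u^+,u^-\rangle_s\le\sigma pq$.

The definition of $G$ gives $(G^2-\lambda)\cos\pi\alpha=(1-\lambda)G$, and so
$$(G^2-1)(G^2-\lambda^2)=\sigma^2(G^2-\lambda)^2 .$$
Since $\phi(u)=u^+-\lambda u^-$,
$$\begin{aligned}G^2\|u\|_s^2-\|\phi(u)\|_s^2&\ge(G^2-1)p^2+(G^2-\lambda^2)q^2-2\sigma(G^2-\lambda)pq\\&=\Big(p\sqrt{G^2-1}-q\sqrt{G^2-\lambda^2}\Big)^2\ge0 .\end{aligned}\tag{4}$$
We also have $\|u\|_s^2\ge2(1-\sigma)pq$, which with (2) gives
$$T(u)\le\frac{\|u\|_s^2}{1-\sin\pi\alpha}.\tag{5}$$

Compactly supported piecewise linear functions are dense in $H^s$ for $s<3/2$. If $u_j\to u$ in $H^s$, then $\phi(u_j)\to\phi(u)$ in $L^2$. Fatou's lemma on the Fourier side extends the inequality to all of $H^s$.

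**Functions that are constant near infinity.** Let $\chi_M$ be the trapezoid equal to one on $[-M,M]$ and to zero outside $[-2M,2M]$. If $u$ is constant near each of $\pm\infty$, then $\|u-\chi_Mu\|_s=O(M^{1/2-s})$ by scaling. Moreover $\phi(\chi_Mu)=\chi_M\phi(u)$, and $T(\chi_Mu)$ increases to $T(u)$.

Thus the inequality of Theorem 1 and (5) hold for piecewise linear functions that are constant near $\pm\infty$. The same cutoff shows that sharpness follows from the next lemma. ∎

Let $B(\alpha)=\sqrt{(G^2-1)/(G^2-\lambda^2)}$, with $B\equiv1$ when $\lambda=-1$. This is a continuous function from $[0,1/2)$ to $[0,1]$. For $L\ge1$ define
$$q_\alpha(t)=t^{\alpha-1/2}\,\mathbf 1_{[e^{-L},1]}(t),\qquad u_\alpha(t)=\int_0^t\big(q_\alpha(r)+B(\alpha)q_\alpha(-r)\big)\,dr .$$

**Lemma 3.** *For each $\beta\in(0,1/2)$, the ratio $\|\phi(u_\alpha)\|_{1+\alpha}/\|u_\alpha\|_{1+\alpha}$ tends to $G(\alpha)$ as $L\to\infty$, uniformly in $\alpha\in[0,\beta]$.*

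*Proof.* Since $tu_\alpha(t)\ge0$, the derivative of $\phi(u_\alpha)$ is $q_\alpha(t)+\lambda Bq_\alpha(-t)$. For $\xi>0$,
$$\xi^{\alpha+1/2}\,\hat q_\alpha(\xi)=\int_{\xi e^{-L}}^{\xi}r^{\alpha-1/2}e^{-ir}dr .$$
The integral over $(0,\infty)$ equals $J=\Gamma(\alpha+\frac12)e^{-i\pi(2\alpha+1)/4}$. For $\rho\le1$, the part over $(0,\rho)$ has modulus at most $2\rho^{1/2}$. For $\rho\ge1$, integration by parts bounds the part over $(\rho,\infty)$ by $2\rho^{\beta-1/2}$.

Hence $\xi^{\alpha+1/2}\hat q_\alpha-J\mathbf 1_{[1,e^L]}$ is bounded in $L^2(d\xi/\xi)$, uniformly in $\alpha$ and $L$. For real $|b|\le1$ it follows that
$$\int_0^\infty\xi^{2\alpha}\big|\hat q_\alpha+b\,\overline{\hat q_\alpha}\big|^2d\xi=L\,\Gamma(\alpha+\tfrac12)^2\,(1+b^2-2b\sigma)+O(\sqrt L).$$
Here $1+b^2-2b\sigma\ge\cos^2\pi\beta$. The squared ratio thus tends uniformly to
$$\frac{1+\lambda^2B^2-2\lambda B\sigma}{1+B^2-2B\sigma}.$$
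This equals $G^2$, because the square in (4) vanishes at $(p,q)=(1,B)$. ∎

### A.2 Proof of Lemma 1

Assume $R=1$ and $\|W_i\|_2\le1$ for all $i$.

**Sign changes along lines.** For a unit vector $\theta$ and $y\perp\theta$, consider the curve
$$t\mapsto y+\max\{-2,\min\{t,2\}\}\,\theta .$$
Its seminorm is at most $C$, uniformly in $\alpha\le\beta$. Along this curve every unit is piecewise linear and constant near $\pm\infty$. Theorem 1 gives $\|z_k\|_s\le CG^d$, and (5) gives $\sum_jT(z_{k,j})\le CG^{2d}$.

Integrate over $\theta$ and over $|y|\le2$. By polar coordinates for $x'-x$,
$$\iint_{|x|,|x'|\le2}\frac{\langle z_k^+(x),z_k^-(x')\rangle}{|x-x'|^{n+2s}}\,dx\,dx'\le CG^{2d}.\tag{6}$$

**An affine approximation on each cube.** Let $Q$ have center $x_Q$, and let $Q^*$ be the concentric cube of side $3n\delta$. For small $\delta$, it lies in the ball of radius two. For $x\in Q$, let $M_x$ denote averaging over $Q^*$ with density
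$$x'\mapsto\frac1{|Q^*|}\Big(1+\frac{12\,\langle x-x_Q,x'-x_Q\rangle}{(3n\delta)^2}\Big).$$
This is a probability density, bounded by $2/|Q^*|$, with mean $x$. It is affine in $x$, so $x\mapsto M_xf$ is affine.

We have $z_1(x)=M_xz_1$, and
$$\|z_{k+1}(x)-M_xz_{k+1}\|\le\|z_k(x)-M_xz_k\|+\|M_x\phi(z_k)-\phi(M_xz_k)\| .$$
For a scalar function $z$,
$$M_x\phi(z)-\phi(M_xz)=(1-\lambda)\min\{M_xz^+,M_xz^-\},$$
whose square is at most $4(M_xz^+)(M_xz^-)$. Summing over units and using Cauchy–Schwarz over layers gives
$$A_Q(f)^2\le Cd\,\delta^{-2n}\sum_{k<d}\iint_{Q^*\times Q^*}\langle z_k^+(x),z_k^-(x')\rangle\,dx\,dx' .$$
The cubes $Q^*$ have bounded overlap and diameter $O(\delta)$. By (6), the sum over $Q$ is at most $Cd^2G^{2d}\delta^{2s-n}$. ∎

### A.3 Proof of Lemma 2

We describe a layer by its power spectrum. A weight matrix of norm one can turn the layer into any family of units with a smaller spectrum. At each frequency we then use the profile $u_\alpha$ suited to the local slope of the spectrum.

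Throughout, $a$ ranges over the vectors in $\mathbb R^X$ with $\sum_xa_x=0$. Call a quadratic form $K$ *reachable in $k$ layers at cost $R$* if
$$K(a)\le\Big\|\sum_xa_x\Phi(x)\Big\|^2\quad\text{for all }a,$$
where $\Phi=\phi(z_k)$ for some network with $\prod_{i\le k}\|W_i\|_2\le R$. For $k=0$ take $\Phi(x)=x$ and $R=1$. Lemma 5 lets us build a finite layer from a continuous family of units.

Let $\theta$ be uniform on the unit sphere. For a spectrum $S\ge0$, given as a function of the log-frequency, define
$$F_a(\xi)=\xi^{-2}\,\mathbb E_\theta\Big|\sum_xa_xe^{i\xi\langle\theta,x\rangle}\Big|^2,\qquad K[S](a)=\int_{\mathbb R}S(v)F_a(e^v)\,dv .$$
Let $\Xi=C_0/\delta$ be as in Lemma 6. We may replace $\kappa$ by $\ln\Xi$, since this changes the claimed bound by $O(1)$. Fix $\eta\in(0,1/4)$ and put $\beta=\frac12-\eta$. Constants below may depend on $\eta$.

**Step 1: the target spectra.** For $k\ge1$ and $0<\vartheta\le\eta$, let
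$$\Lambda_k(v)=\max_{0\le\alpha\le\beta}\big(\alpha v-kg(\alpha)\big),\qquad S_k(v)=e^{-2\Lambda_k(v)-\vartheta|v|}.$$
By strict convexity the maximizer $\alpha_k(v)$ is unique, and $\Lambda_k'=\alpha_k$. Moreover $\alpha_k(v)=\alpha_1(v/k)$. The function $\alpha_1$ is continuous, monotone and bounded, hence uniformly continuous.

Using $\alpha_k(v)$ as a candidate in the maximum defining $\Lambda_{k+1}(v)$ gives
$$S_{k+1}(v)\le G(\alpha_k(v))^2S_k(v).\tag{7}$$

**Step 2: one layer takes $S_k$ to $S_{k+1}$.** Put $N_\alpha=\|u_\alpha\|_{1+\alpha}^2$. By Lemma 3, fix $L$ so that $\|\phi(u_\alpha)\|_{1+\alpha}^2\ge e^{-\eta}G(\alpha)^2N_\alpha$ for all $\alpha\in[0,\beta]$. Define
$$P^{\rm in}_\alpha(r)=\frac{e^r\,|\widehat{u_\alpha'}(e^r)|^2}{\pi N_\alpha},\qquad P^{\rm out}_\alpha(r)=\frac{e^r\,|\widehat{\phi(u_\alpha)'}(e^r)|^2}{\pi N_\alpha}.$$
Both functions are jointly continuous in $(\alpha,r)$. They are at most $Ce^{-|r|}$, because the two derivatives have uniformly bounded support and variation. By construction,
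$$\int e^{2\alpha r}P_\alpha^{\rm in}(r)\,dr=1,\qquad\int e^{2\alpha r}P_\alpha^{\rm out}(r)\,dr\ge e^{-\eta}G(\alpha)^2.\tag{8}$$

Consider the units
$$z_{v,\theta,b}(x)=\sqrt{\frac{e^{-v}S_k(v)}{N_{\alpha_k(v)}}}\;u_{\alpha_k(v)}\big(e^v(\langle\theta,x\rangle-b)\big),$$
with Lebesgue measure on $(v,b)\in\mathbb R^2$ and the uniform measure on $\theta$. Since $\sum a_x=0$, both $\langle a,z_{v,\theta,b}\rangle$ and $\langle a,\phi(z_{v,\theta,b})\rangle$ have compact support in $b$. Plancherel's theorem in $b$ gives
$$\int\langle a,z\rangle^2=K[S^{\rm in}](a),\qquad\int\langle a,\phi(z)\rangle^2=K[S^{\rm out}](a),$$
where, for $\star\in\{{\rm in},{\rm out}\}$,
$$\frac{S^\star(v)}{S_k(v)}=\int\frac{S_k(v-r)}{S_k(v)}\,P^\star_{\alpha_k(v-r)}(r)\,dr .$$

The integrand is at most $Ce^{(2\beta+\vartheta-1)|r|}\le Ce^{-\eta|r|}$. As $k\to\infty$ and $\vartheta\to0$, its difference from $e^{2\alpha_k(v)r}P^\star_{\alpha_k(v)}(r)$ tends to zero. The convergence is uniform in $v$ and locally uniform in $r$, by the uniform continuity of $\alpha_1$.

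By (7) and (8), we can therefore fix $\vartheta$ and $k_0\ge3$, depending only on $\eta$ and $\lambda$, such that for all $k\ge k_0$,
$$S^{\rm in}\le e^\eta S_k,\qquad S^{\rm out}\ge e^{-2\eta}S_{k+1}.$$
Multiply the units by $e^\eta$ and apply Lemma 5. If $K[S_k]$ is reachable, then $K[S_{k+1}]$ is reachable with one more layer and an extra factor $e^{3\eta/2}$ in cost.

**Step 3: the first layer.** Let $\psi_\theta(b)=\sum_xa_x(\langle\theta,x\rangle-b)^+$. By Lemma 5, the form
$$K_1(a)=\mathbb E_\theta\int_{-2}^2\psi_\theta(b)^2\,db$$
is reachable in one layer at cost $C$. Taylor's formula gives
$$\sum_xa_xe^{i\xi\langle\theta,x\rangle}=i\xi e^{-i\xi}\psi_\theta(-1)-\xi^2\int_{-1}^1\psi_\theta(b)e^{i\xi b}\,db .$$
The function $\psi_\theta$ is constant on $[-2,-1]$. By Plancherel's theorem, every weight $w\ge0$ thus satisfies
$$\int_0^\infty w(\xi)F_a(\xi)\,d\xi\le C\Big(\int_0^\infty w+\sup_\xi\xi^2w(\xi)\Big)K_1(a).\tag{9}$$
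Taking $w=\xi^{n+1}\mathbf 1_{\xi\le\Xi}$ and using Lemma 6, we get $\|a\|^2\le C\Xi^3K_1(a)$.

Split the integral $K[S_{k_0}]$ at $Y=(n+3)\kappa/2$. We have $S_{k_0}(v)\le e^{-\vartheta|v|}$ and $S_{k_0}(v)\le Ce^{-2\beta v}$. By (9), the part with $v\le Y$ is at most $Ce^{2\eta Y}K_1(a)$.

Since $F_a(\xi)\le|X|\,\|a\|^2\xi^{-2}$ and $|X|\le C\Xi^n$, the part with $v>Y$ is at most $C\Xi^{n+3}e^{-2Y}K_1(a)=CK_1(a)$. Hence $K[S_{k_0}]$ is reachable in one layer at cost $Ce^{\eta Y}$.

**Step 4: fitting the labels.** Apply Step 2 a total of $j=\min\{d-3,\lfloor\kappa/\sqrt\eta\rfloor\}$ times, and put $k=k_0+j$. Add layers that act as translations on $X$ until there are $d-2$ hidden layers. The function $S_k(v)e^{-(n+2)v}$ is decreasing, so Lemma 6 gives
$$K[S_k](a)\ge\gamma^2\|a\|^2,\qquad\gamma=c\,\Xi^{-1}\sqrt{S_k(\kappa)} .$$

For the last hidden layer we use random signs, in the spirit of [7]. Let $z_\zeta(x)=\gamma\zeta_x\mathbf 1\{y_x=1\}$, with $\zeta$ uniform in $\{\pm1\}^X$. Then
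$$\mathbb E\langle a,z_\zeta\rangle^2\le\gamma^2\|a\|^2,\qquad\mathbb E\langle a,z_\zeta^+\rangle^2\ge\langle a,\mathbb Ez_\zeta^+\rangle^2=\langle a,\gamma y/4\rangle^2 .$$
By Lemma 5, the last form is reachable in $d-1$ layers at a constant extra factor in cost. By the first part of that lemma, an output layer of norm at most $4/\gamma$ produces $y$. Altogether,
$$\ln\Pi(f)\le\kappa+\Lambda_k(\kappa)+\Big(\frac{(n+4)\eta}2+\frac{3\sqrt\eta}2\Big)\kappa+C .$$

Since $k\ge\min\{d,\kappa/\sqrt\eta\}$, we have $\Lambda_k(\kappa)\le\kappa H(d/\kappa)+\kappa H(1/\sqrt\eta)$. Let $\kappa\to\infty$ and then $\eta\to0$. ∎

## B Supporting results

The half-line case of the next inequality is classical [18]. Passing to an interval by inversion follows Loss and Sloane [19], who treat orders below one.

**Lemma 4.** *Let $1<s<3/2$, and let $u$ be piecewise linear and supported in $[l,r]$. Then*
$$\int_l^ru(x)^2\Big(\frac1{x-l}+\frac1{r-x}\Big)^{2s}dx\le\frac{\pi}{\Gamma(s+\frac12)^2}\,\|u\|_s^2 .$$

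*Proof.* By scaling take $[l,r]=[0,1]$. By shrinking the support, mollifying and using Fatou's lemma, we may assume $u\in C_c^\infty(0,1)$.

First let $U\in C_c^\infty(0,\infty)$, and let $w$ be its Riemann–Liouville derivative of order $s$. Then $w$ is supported in $(0,\infty)$, $\hat w=(i\xi)^s\hat U$, and
$$\frac{U(y)}{y^s}=\frac1{\Gamma(s)}\int_0^1(1-t)^{s-1}w(yt)\,dt .$$
Minkowski's inequality gives
$$\|U/y^s\|_{L^2}\le\frac{\sqrt\pi}{\Gamma(s+\frac12)}\,\|U\|_s .\tag{10}$$

For complex $z$ put $U_z(y)=(1+y)^{2z-1}u\big(\frac y{1+y}\big)$ on $y>0$, extended by zero. We claim that for $\operatorname{Re}z>-1/2$,
$$\int|\xi|^{2z}\,\hat U_z(\xi)\hat U_z(-\xi)\,d\xi=\int|\xi|^{2z}\,\hat u(\xi)\hat u(-\xi)\,d\xi .$$
For $-1/2<z<0$, the two sides are the same multiple of
$$\iint\frac{U_z(y)U_z(y')}{|y-y'|^{1+2z}}\,dy\,dy'\qquad\text{and}\qquad\iint\frac{u(x)u(x')}{|x-x'|^{1+2z}}\,dx\,dx' .$$
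These agree under $x=y/(1+y)$, since $dx=dy/(1+y)^2$ and $|x-x'|=|y-y'|/((1+y)(1+y'))$. Both sides of the claim are analytic in $z$, so it follows.

In particular $\|U_s\|_s=\|u\|_s$. The same substitution gives $\int U_s^2y^{-2s}dy=\int u^2(x(1-x))^{-2s}dx$. Now apply (10). ∎

**Lemma 5.** *Let $X$ be finite, let $t>0$, and let $a$ range over the zero-sum vectors in $\mathbb R^X$.*

1. *If maps $Z,\Phi$ from $X$ to Euclidean spaces satisfy $\|\sum a_xZ(x)\|\le t\|\sum a_x\Phi(x)\|$ for all $a$, then $Z=W\Phi+b$ on $X$ with $\|W\|_2\le t$.*
2. *Let $K$ be reachable in $k$ layers at cost $R$. Let $z_\omega\in\mathbb R^X$ be a measurable family with $\int\langle a,z_\omega\rangle^2d\omega\le t^2K(a)$ for all $a$. Then $\int\langle a,\phi(z_\omega)\rangle^2d\omega$ is reachable in $k+1$ layers at cost $tR$. The same holds for $\int\langle a,z_\omega^+\rangle^2d\omega$ at cost $2tR/(1-\lambda)$.*

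*Proof.* For the first part, $\sum a_x\Phi(x)\mapsto\sum a_xZ(x)$ is a well-defined linear map of norm at most $t$. Extend it by zero on the orthogonal complement, and choose $b$ to match one point of $X$.

For the second part, fix $x_0\in X$. The input and output forms are determined by the integrals of the finitely many products
$$(z_\omega(x)-z_\omega(x_0))(z_\omega(x')-z_\omega(x_0))$$
and of the corresponding products for $\phi(z_\omega)$. All of these are integrable, by the hypothesis and because $\phi$ is 1-Lipschitz.

The Richter–Tchakaloff theorem [20] states that the integrals of finitely many integrable functions against a positive measure are reproduced by a finite positive combination of point evaluations. By homogeneity, the weights can be absorbed into the units. The first part then supplies the weight matrix and bias of a finite layer.

For the last statement, use the two units $\rho z_\omega$ and $\rho(z_\omega+\|z_\omega\|_\infty)$ for each $\omega$, where $\rho=\sqrt2/(1-\lambda)$. The input form is multiplied by $2\rho^2$. Since $(1-\lambda)z^+=\phi(z)-\lambda z$, their contribution to the output form is
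$$\rho^2\big(\langle a,\phi(z_\omega)\rangle^2+\langle a,z_\omega\rangle^2\big)\ge\langle a,z_\omega^+\rangle^2 .\qquad∎$$

The last lemma is a standard Ingham-type estimate; compare [21].

**Lemma 6.** *There are $C_0\ge1$ and $c>0$, depending only on $n$, such that for every finite $\delta$-separated set $X$, every $a\in\mathbb R^X$ and $\Xi=C_0/\delta$,*
$$\int_0^\Xi\xi^{n+1}F_a(\xi)\,d\xi\ge c\,\Xi^n\|a\|^2 .$$

*Proof.* In polar coordinates, the left side is a constant multiple of $\int_{|\omega|\le\Xi}|\sum_xa_xe^{i\langle\omega,x\rangle}|^2d\omega$. Fix a nonzero, even, smooth function $0\le\chi\le1$ supported in the unit ball. Inserting $\chi(\omega/\Xi)$ bounds this integral below by
$$\Xi^n\sum_{x,x'}a_xa_{x'}\,\hat\chi\big(\Xi(x-x')\big).$$
The set $\Xi X$ is $C_0$-separated and $\hat\chi$ decays rapidly. For large $C_0$, the absolute values of the off-diagonal entries in each row sum to at most $\hat\chi(0)/2$. The expression is then at least $\Xi^n\hat\chi(0)\|a\|^2/2$. ∎
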